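# A Short Proof of the VC Error Bounds for Similar Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bax's VC error bounds for classes with similar classifiers, including his bound for separating planes. One random pattern yields the general bounds, and one small displacement of the inputs yields the bound for planes.

**Key words** learning theory, Vapnik-Chervonenkis, growth function, similar classifiers, separating planes, neural networks.

## 1 Introduction

We work in the following setting. Inputs are drawn independently from a fixed distribution and labeled by a fixed boolean target function. There are $d$ in-sample examples and $d'$ test examples. Write $n=d+d'$ and $D=\min(d,d')$. A classifier has error rate $\nu$ on the in-sample examples and $\nu'$ on the test examples.

A class $G$ of classifiers is fixed before the data are drawn. Its growth function $m(n)$ is the largest number of output patterns it produces on $n$ points of the input space. Vapnik-Chervonenkis analysis [7] shows that $\nu'<\nu+\epsilon$ throughout $G$, except with probability at most $m(n)B(\epsilon)$. Here $B(\epsilon)$ bounds the failure probability for one classifier.

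Bax [1] showed that similarity among classifiers improves this bound. If every output pattern has $k-1$ others within $r$ disagreements, then $m(n)$ can be divided by $k$, at the cost of adding $r/D$ to the error bound. This is his Theorem 1, and his Theorems 2 and 3 are variants. For separating planes, he showed that $m(n)$ can be divided by $2k+1$ at a cost of $k/D$, with no assumption on the inputs. This is his bound (27), and it takes most of the work. We prove all four statements with the same constants, without appeal to any result of [1].

In the next section, we record two facts about single patterns. In the following section, we obtain the three general theorems from one inequality. Then we prove the bound for separating planes, which is where the main simplification lies. Finally, we compare the proof with earlier work and extend it to neural networks.

## 2 Single-Pattern Error Bound

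Generate the data in two stages. First draw $\mathbf x_1,\dots,\mathbf x_n$. Then partition the indices uniformly at random into $d$ in-sample indices and $d'$ test indices. Since the inputs are i.i.d., the data have the required distribution. For now, fix the inputs, so that only the partition is random.

Call any string $h\in\{0,1\}^n$ a *pattern*. The pattern of a classifier $g$ is $(g(\mathbf x_1),\dots,g(\mathbf x_n))$, but we also allow patterns that no classifier produces. Score $h$ by comparing each bit $h_i$ with the target value at $\mathbf x_i$, and let

$$\Delta(h)=\nu'(h)-\nu(h).$$

If $h$ has $w$ wrong bits, then the number $c$ of them that fall in-sample is hypergeometric. So for every fixed pattern,

$$\Pr\{\Delta(h)\ge\epsilon\}\le B(\epsilon):=\max_{0\le w\le n}\ \sum_{c:\ \frac{w-c}{d'}\ge\frac cd+\epsilon}\binom wc\binom{n-w}{d-c}\Big/\binom nd. \tag{1}$$

This is the function $B$ used in [1].

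Changing one bit changes just one of the two error rates, by $1/d$ or $1/d'$. Define the *distance* between patterns as the number of bits in which they disagree. Then

$$|\Delta(h)-\Delta(p)|\le \frac rD\quad\text{if $h$ is within distance $r$ of $p$.} \tag{2}$$

## 3 Improved Uniform Error Bound

### 3.1 A Random Pattern

Let $H$ be a list of at most $N$ patterns, with repeats allowed, that depends only on the inputs. Suppose the pattern of each $g\in G$ is within distance $r$ of at least $k\ge1$ entries of $H$. Let $F$ be the event that some $g\in G$ has $\nu'\ge\nu+r/D+\epsilon$.

Draw an entry $h$ of $H$ uniformly, independently of the partition. On any partition in $F$, the entries near an offending $g$ all have $\Delta\ge\epsilon$ by (2). We draw one of them with probability at least $k/N$. Hence, by (1),

$$\frac kN\Pr\{F\}\ \le\ \Pr\{\Delta(h)\ge\epsilon\}\ \le\ B(\epsilon). \tag{3}$$

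### 3.2 The General Bounds

The resulting bound on $\Pr\{F\}$ is the same for all inputs, so it survives averaging over them. (As usual, $F$ is taken to be measurable.) We have proved the following.

**Theorem 1** *Suppose every sequence of $n$ inputs has a list of at most $N$ patterns such that the pattern of each $g\in G$ is within distance $r$ of at least $k$ entries. Then*

$$\Pr\Big\{\forall g\in G:\ \nu'<\nu+\frac rD+\epsilon\Big\}\ge1-\frac NkB(\epsilon). \tag{4}$$

The three theorems of [1] correspond to three choices of the list.

1. If each pattern of $G$ has $k-1$ other patterns of $G$ within distance $r$, list the patterns of $G$. This gives (4) with $N=m(n)$.
2. If the patterns of $G$ lie in a multiset of at most $m(n)$ patterns, each with $k-1$ others within distance $r$, list that multiset. Again $N=m(n)$.
3. If each pattern of $G$ is within distance $r$ of one of at most $S$ central classifiers, list their patterns. Then $N=S$ and $k=1$, and the confidence is $1-SB(\epsilon)$.

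## 4 Application to Separating Planes

A separating plane on $R^q$, $q\ge1$, outputs 1 where an affine function $f(\mathbf x)=\mathbf w\cdot\mathbf x-t$ is nonnegative, and 0 elsewhere.

**Theorem 2** *Let $G$ be the class of separating planes on $R^q$. For every input distribution and every integer $0\le k<n$,*

$$\Pr\Big\{\forall g\in G:\ \nu'<\nu+\frac kD+\epsilon\Big\}\ge1-\frac{m(n)}{2k+1}B(\epsilon). \tag{5}$$

This contains bound (27) of [1], which is stated for $k<\min(D,n/2)$. To prove it, fix inputs $\mathbf x_1,\dots,\mathbf x_n$, not necessarily distinct. We construct a list for Theorem 1.

### 4.1 Moving the Inputs

For each of the finitely many patterns $p$ of $G$, fix a nonconstant affine function $f_p$ that produces $p$ and vanishes at no input. (Lower $t$ slightly if an input lies on the plane. For a constant pattern, use a distant plane.)

Around each $\mathbf x_i$, take an open ball on which every $f_p$ keeps its sign. Choose $\mathbf z_1,\dots,\mathbf z_n$ in turn, taking $\mathbf z_i$ in the $i$th ball and off the hyperplanes $\{\mathbf z: f_p(\mathbf z)=f_p(\mathbf z_j)\}$ for all $p$ and all $j<i$. This is possible because finitely many hyperplanes cannot cover a ball. On the new points, each $f_p$ still produces $p$, and it takes $n$ distinct values.

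Let $H$ be the set of all patterns that separating planes produce on $\mathbf z_1,\dots,\mathbf z_n$. By the definition of the growth function, $|H|\le m(n)$. The new points serve only to specify these strings, which are still scored against the target values at the original inputs.

### 4.2 Counting Neighbors

Fix $p$, and write the bits in increasing order of $f_p(\mathbf z_i)$. As $s$ varies, the classifiers $f_p\ge s$ and $-f_p\ge s$ produce the $2n$ distinct patterns

$$11\cdots1,\quad 01\cdots1,\quad\dots,\quad 0\cdots01,\quad 00\cdots0,\quad 10\cdots0,\quad\dots,\quad 1\cdots10. \tag{6}$$

All belong to $H$, and $p$ is one of them. They form a cycle in which each step changes one bit. Since $k<n$, the pattern $p$ and the $k$ patterns on either side of it are $2k+1$ distinct members of $H$ within distance $k$ of $p$. Theorem 1 now gives (5). ∎

## 5 Analysis

We now compare this proof with the one in [1], which is the only earlier proof of (5) that we know.

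For the general bounds, the saving is modest. Inequality (2) is Bax's. He combines it with a nearly uniform bound, which limits the probability of $k$ simultaneous failures (see also [2, 3]), and he treats central classifiers separately. Inequality (3) is the same double count in one line, and it covers all three theorems. Averaging of this kind also appears in Blanchard and Fleuret [4, Proposition 2]. The useful change is in the hypothesis. Bax's Theorem 2 requires neighbors for every listed pattern, while our Theorem 1 requires them only for the patterns of $G$. So we never examine the new patterns created by moving the inputs.

For separating planes, most of the original argument disappears. The cycle (6) is Bax's, and it is known in oriented matroid theory as a symmetric cycle [5]. The difficulty is that a sweeping plane may meet several inputs at once. Section 4.1 of [1] deals with this through

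- a five-step iteration that adjusts each plane until distinct inputs have distinct values;
- a scheme for ordering duplicated inputs, with cases for the direction of the sweep and the sign of a weight;
- a further argument that the scheme creates at most $m(n)$ patterns, by spreading the duplicates along a segment.

The single choice of $\mathbf z_1,\dots,\mathbf z_n$ replaces all three. Adjusting a plane cannot separate equal inputs, but moving the inputs breaks every tie for all the chosen planes together. The count $|H|\le m(n)$ is then automatic. Perturbation is a standard device, and Bax uses it in the last of these steps. Our observation is that, done first, it makes the other steps unnecessary.

Section 4.2 of [1] sketches a second derivation, using at most $m(n)/(2k+1)$ central classifiers from the class. It offers no shortcut, since it relies on the sweep above and such centers need not exist. Five distinct points on a line have $m(5)=10$ patterns, each within distance 1 of exactly three, itself included. So for $k=1$, at least $4>10/3$ centers are needed.

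Sill [6] and Vorontsov [8] use connectedness and similarity of patterns to derive other bounds.

## 6 Discussion

Bax remarks, without a separate proof, that (5) carries over to multilayer networks when $m(n)$ is the growth function of the architecture. Moving the inputs proves this for logistic networks and for threshold networks. In both cases we assume that consecutive layers are fully connected, all weights and thresholds are free, and the output unit is a separating plane.

*Logistic hidden units, $k<n$.* The network outputs 1 where a real-analytic function $f$ is nonnegative, and the architecture also realizes $\pm f-s$. Constant patterns can be obtained from a nonconstant $f$ with an extreme threshold. The level sets of a nonconstant analytic function are closed and have empty interior, so finitely many cannot cover a ball. Section 4 therefore applies with level sets in place of hyperplanes.

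*Threshold hidden units, $k<n/2$.* Take the points $\mathbf z_i$ chosen for planes in Section 4.1, and let $H$ be the set of network patterns on them. Given a network with pattern $p$ on the original inputs, replace each first-layer unit by the affine function chosen for that unit's pattern. The network now produces $p$ on the $\mathbf z_i$, and no first-layer unit has ties. By Theorem 1, it suffices to find two members of $H$ at each distance $j=1,\dots,k$ from $p$.

Suppose there is at most one at distance $j$. Raising or lowering the threshold of a first-layer unit gives two walks in $H$, each changing at most one bit per step. The walks change disjoint sets of bits, so they share only their starting pattern. Hence, if they start at distance less than $j$ from $p$, one of them stays at distance less than $j$. Follow that walk until the unit is constant on the $\mathbf z_i$. Doing this for each first-layer unit in turn leads from $p$ to a constant pattern at distance less than $j$.

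The opposite constant pattern is then at distance more than $n-j>j$. The network can imitate a single plane, so $H$ contains a cycle (6). Each of its two arcs between the constant patterns has an interior pattern at distance $j$ from $p$. These two patterns are distinct, which is a contradiction.

We have not treated activations such as the rectifier, for which a network can be constant on an open set. It would be interesting to find one argument that covers all the usual activations.
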